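# Capacity and Topology Learning for Sparse Associative Memories with Adversarial Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

How many random patterns can a recurrent network of $n$ threshold neurons retrieve if each neuron has only $d$ connections, chosen after seeing the patterns? Known retrieval guarantees concern fixed graphs with a large spectral gap. They give order $d/\log n$ patterns and require $d\gtrsim\log^2 n$. We study learned topologies in which one parallel update halves any set of at most $\rho n$ adversarial errors. For small $\rho$, and all degrees from a large constant up to $n^{o(1)}$, we prove that the capacity lies between
$$\big(1-C\sqrt\rho\,\ln^{3/2}(1/\rho)\big)\,d\log_2 n\qquad\text{and}\qquad\big(1-c\sqrt\rho\big)\,d\log_2 n .$$
Thus the leading term is $d\log_2 n$, and error correction costs a fraction $\rho^{1/2+o(1)}$ of it. The lower bound is attained by a polynomial-time algorithm that learns a directed topology with in- and out-degrees at most $d$. Each neighborhood fits the data, yet the network expands like a random graph.

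## 1 Introduction

An associative memory stores $M$ binary patterns in a network of $n$ neurons, so that the dynamics restores a pattern from a corrupted copy (Hopfield, 1982). The cost of an update is governed by the number $d$ of connections per neuron. This raises the question of how many patterns can be retrieved with a given $d$, and with which topology.

Existing guarantees fix the graph in advance and describe it by its spectral gap (Komlós and Paturi, 1993; Löwe and Vermet, 2015). It has been expected since Bouten et al. (1990) that choosing the connections from the patterns does better. To our knowledge, the retrieval capacity of such networks has remained unknown, even up to constant factors. The difficulty is that retrieval is a property of the whole network. Errors must die out as they propagate, which calls for expansion. Near capacity, however, almost all the freedom in choosing the graph is spent on fitting the patterns.

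Our starting point is the work of Le Bars et al. (2023) on decentralized SGD. They show that a topology should be judged by two things: how well it mixes, and how far the data aggregated in each neighborhood is from its target. They call the latter *neighborhood heterogeneity*, and reduce it by adding one neighbor per node at a time under a degree budget. We carry this principle over to associative memories.

The first contribution of this paper is an upper bound for all learned topologies. An isoperimetric argument shows that error correction forces the inputs of a neuron to be statistically atypical. This consumes a fraction $\Omega(\sqrt\rho)$ of the information available in the wiring.

The second contribution is a topology learning algorithm that matches this loss up to logarithms. It assigns a random label to each pair of a neuron and a pattern, and grows each neighborhood to fit its labels. The labels are drawn so that, on average over them, the neighborhood is almost uniformly distributed. We obtain zero heterogeneity and random-graph expansion together, even at constant degree.

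## 2 Related Work

**Memories on fixed graphs.** Komlós and Paturi (1993) and Löwe and Vermet (2015) analyze Hebbian weights on graphs with a spectral gap. For regular expanders of degree $d\gtrsim\log^2 n$, the latter retrieve order $d/\log n$ patterns from $\rho n$ adversarial errors in $O(\log n)$ steps. Their Remark 3.7 asks whether the degree condition can be weakened for Erdős–Rényi graphs, and notes the difficulty of upper bounds. We address both issues for learned graphs instead.

**Data-dependent connectivity.** Bouten et al. (1990), Kuhlmann and Müller (1994) and Xu et al. (2025) use the replica method to study a single perceptron with selected inputs. This concerns fixed points and gives no basin of attraction. Emina and Kropff (2022) optimize the connectivity of attractor networks numerically. That wiring can carry logarithmically many bits per synapse is a familiar counting estimate (Chklovskii et al., 2004). Knoblauch et al. (2010) realize it for Willshaw-type networks. Our setting has unbiased patterns, recurrent dynamics and adversarial errors.

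**Techniques.** Our sampling rule combines Doob's $h$-transform with the likelihood encoder of channel simulation (Cuff, 2013; Song et al., 2016). Choosing one vector per pool, with unequal weights, comes from sparse regression codes (Joseph and Barron, 2014; Venkataramanan et al., 2014). Deriving error correction from expansion follows Sipser and Spielman (1996). The upper bound uses the inequality of Bobkov (1997), the random-block argument of Peres (2004), and sample compression (Littlestone and Warmuth, 1986).

## 3 Preliminaries

**Problem setting.** The patterns $\xi^1,\dots,\xi^M$ are independent and uniform in $\{\pm1\}^n$. The *local data* of neuron $j$ is $z_j=(\xi_j^\mu)_{\mu\le M}$. A network is a matrix $W\in\mathbb R^{n\times n}$ with zero diagonal, not necessarily symmetric. Its in-degree and out-degree are the largest numbers of nonzero entries in a row and in a column. The dynamics is $x\mapsto\operatorname{sign}(Wx)$.

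**Retrieval.** Let $\mathrm{Err}_\mu(x)=\{i:\xi_i^\mu(Wx)_i\le0\}$, so that ties count as errors, and let $d_H$ be the Hamming distance. We call $W$ *$\rho$-correcting* if, for every $\mu$ and every $x\in\{\pm1\}^n$,
$$d_H(x,\xi^\mu)\le\rho n\quad\Longrightarrow\quad|\mathrm{Err}_\mu(x)|\le\tfrac12\,d_H(x,\xi^\mu).$$
Each pattern is then a fixed point, and is recovered exactly from any $\rho n$ errors within $1+\log_2n$ steps.

The *capacity* $M_\rho(n,d)$ is the largest $M$ for which, with probability at least $1/2$, there is a $\rho$-correcting network with both degrees at most $d$.

**Notation.** "With high probability" (w.h.p.) refers to $n\to\infty$ with $\rho$ fixed. We write $\odot$ for the entrywise product and $G$ for a standard Gaussian variable. Entropies are in nats.

## 4 Joint Effect of Topology and Patterns

### 4.1 Neighborhood Heterogeneity

In decentralized SGD, a neighborhood should reproduce the global gradient. Here it should reproduce the local data of its neuron, with a margin $\kappa>0$. We therefore use a one-sided version of neighborhood heterogeneity:
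$$\tau_\kappa^2(W)=\frac1n\sum_{i=1}^n\sum_{\mu=1}^M\Big(\kappa-\xi_i^\mu\sum_jW_{ij}\xi_j^\mu\Big)_+^2 .$$
The second requirement does not involve the data. We call $W$ *$(\kappa,\rho)$-mixing* if, for every $a\in\{0,\pm1\}^n$ with $s\le\rho n$ nonzero entries, at most $s/2$ entries of $Wa$ have absolute value at least $\kappa/2$.

**Proposition 1.** *If $\tau_\kappa(W)=0$ and $W$ is $(\kappa,\rho)$-mixing, then $W$ is $\rho$-correcting.*

*Proof.* Write $x=\xi^\mu-2a$. Then $\xi_i^\mu(Wx)_i\ge\kappa-2|(Wa)_i|$. ∎

Random sparse matrices mix well, but no graph chosen in advance can fit many patterns. The following example is detailed in Appendix A.

**Example 1 (Fixed topologies).** Fix a graph with both degrees at most $d$, and let only the weights depend on the patterns. As $d\to\infty$, at most $(2+o(1))d$ patterns can be made fixed points. If $d\le0.9\log_2n$, then w.h.p. not even two can.

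### 4.2 Upper Bound on the Capacity

A neuron has at most $n^d$ choices of neighborhood. For $d=n^{o(1)}$, standard counting therefore limits the number of fixed points that can be prescribed at random to $(1+o(1))d\log_2n$. This limit cannot be reached at any positive radius.

**Theorem 1.** *Fix $\rho\in(0,1/4]$ and let $1\le d=n^{o(1)}$. If*
$$M\ge\big(1-\sqrt\rho/1000\big)\,d\log_2n,$$
*then w.h.p. no network of in-degree at most $d$ is $\rho$-correcting.*

The proof is in Appendix B. It makes no assumption on the weights or the out-degrees. It shows that, on uniform inputs, every threshold function is too sensitive to noise to halve the error rate. The chosen inputs must therefore avoid the sensitive region, in addition to producing the right outputs.

## 5 Learning the Topology

Le Bars et al. (2023) reduce heterogeneity with Frank–Wolfe steps, at a rate of $O(1/d)$. We need it to vanish exactly, and we must use almost all of the $\log_2n$ bits carried by each edge. We keep their one-neighbor-at-a-time construction and replace the linear minimization by sampling.

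### 5.1 Labels and Channels

A *channel* is a finite family $g=(g_y)_{y\in\mathcal Y}$ of functions $\mathbb R\to[0,1]$ with $\sum_yg_y=1$. Each $g_y$ is required to be $C^2$ with bounded first and second derivatives, and $g_y^{1/4}$ to be Lipschitz. The *label* $y$ asks a neighborhood aggregate to land in the set $\{g_y>0\}$. We write $H(g)$ for the entropy of the distribution $(\mathbb E g_y(G))_y$.

Given weights $w_1,\dots,w_m>0$ and independent uniform signs $v_t$, let $S_t=\sum_{l\le t}w_lv_l$ and
$$h_t^y(x)=\mathbb E\,g_y(x+S_m-S_t),\qquad p_y=h_0^y(0),\qquad b_t^y(x)=\frac{h_t^y(x+w_t)-h_t^y(x-w_t)}{2h_{t-1}^y(x)} .$$
We set $b_t^y(x)=0$ if the denominator vanishes. For $v=\pm1$,
$$h_{t-1}^y(x)\,\big(1+b_t^y(x)v\big)=h_t^y(x+w_tv).\tag{1}$$

### 5.2 Growing the Neighborhoods

**Algorithm.** One run connects a set $V$ of receivers to disjoint pools $U_1,\dots,U_m$ of $N$ neurons each, all outside $V$. The labels $y_{i\mu}$ are independent with law $p$, and independent of the data in the pools.

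> **Algorithm 1.** *Input:* receivers, pools, channel, weights, labels, budget $d$, tolerance $\gamma$.
>
> Start from $A=0$. For each $i\in V$ in turn, set $x=0\in\mathbb R^M$ and, for $t=1,\dots,m$:
>
> 1. Define the score $r(v)=\prod_\mu\big(1+b_t^{y_{i\mu}}(x_\mu)v_\mu\big)$ on $\{\pm1\}^M$.
> 2. Let $U$ be the set of neurons in $U_t$ used by fewer than $d$ completed rows.
> 3. If $\sum_{j\in U,\,\sigma=\pm1}r(\sigma z_j)<2N(1-\gamma/m)$, abandon row $i$, reset it to zero, and go to the next receiver.
> 4. Draw $(j,\sigma)\in U\times\{\pm1\}$ with probability proportional to $r(\sigma z_j)$.
> 5. Set $A_{ij}=\sigma w_t$ and $x\leftarrow x+\sigma w_tz_j$.

A *uniform row* is one obtained by drawing each pair $(j,\sigma)$ uniformly from $U_t\times\{\pm1\}$, independently over $t$. The next result explains why fitting the data does not harm mixing.

**Proposition 2.** *Every completed row satisfies $g_{y_{i\mu}}\big((A\xi^\mu)_i\big)>0$ for all $\mu$. Moreover, given the data in the pools and the runs of all earlier receivers, each of the $(2N)^m$ possible rows is produced with probability at most $(1-\gamma)^{-1}(2N)^{-m}$.*

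*Proof.* Consider a row with final aggregate $x$. By (1), the product of its scores is $\prod_\mu g_{y_{i\mu}}(x_\mu)/p_{y_{i\mu}}$. This is positive if the row is produced. By Step 3, the probability of the row given the labels is at most
$$(1-\gamma/m)^{-m}(2N)^{-m}\prod_\mu\frac{g_{y_{i\mu}}(x_\mu)}{p_{y_{i\mu}}}.$$
The product has mean one over the labels, because $\sum_yg_y=1$. Finally, $(1-\gamma/m)^m\ge1-\gamma$. ∎

**Creating a margin.** An almost uniform row has some aggregates close to zero. We therefore add two such rows, with coupled labels. The first gives most patterns a margin above $5\kappa$, and leaves a small set, announced in advance, above $-\kappa$. The second raises that set by more than $2\kappa$ and lowers no pattern by more than $4\kappa$.

The full algorithm splits the neurons into two halves. It performs these two runs with each half as receivers, taking the pools from the other half. The parameters are given in Appendix C.3.

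**Theorem 2.** *There are absolute constants $C,\rho_0>0$ such that every $\rho\in(0,\rho_0]$ admits a $d_0$ with the following property. Suppose that $d_0\le d\le n^{1/d_0}$ and*
$$M\le\big(1-C\sqrt\rho\,\ln^{3/2}(1/\rho)\big)\,d\log_2n .$$
*Then w.h.p. the algorithm returns a $\rho$-correcting network with in- and out-degree at most $d$. It uses $O_\rho(n^2M)$ arithmetic operations.*

**Comparison to prior results.** For $d_0(\rho)\le d=n^{o(1)}$ and large $n$, Theorems 1 and 2 give, after adjusting $C$,
$$\frac{\sqrt\rho}{1000}\;\le\;1-\frac{M_\rho(n,d)}{d\log_2n}\;\le\;C\sqrt\rho\,\ln^{3/2}(1/\rho).$$
This capacity exceeds the guarantee of Löwe and Vermet (2015) by a factor of order $\log^2n$. It exceeds that of every fixed topology, even with optimal weights, by a factor of order at least $\log n$. At constant degree, fixed topologies cannot hold two patterns, while learned ones retrieve $\Theta(\log n)$ patterns from linearly many errors.

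## 6 Conclusion

Treating the data aggregated in neighborhoods separately from mixing determines the retrieval capacity of sparse networks with learned topology. It also identifies the exponent $1/2$ in the cost of error correction.

Some questions remain. The bounds on this cost differ by a factor of order $\ln^{3/2}(1/\rho)$, and the constants are far from optimized. Theorem 1 uses one-step contraction. If only eventual convergence is required, Theorem 2 and the counting bound still give the leading term as $\rho\to0$, but not the size of the correction. Finally, we have not treated symmetric weights or degrees close to $n$.

# Appendix

## A Details on Example 1

A neuron with $d$ fixed inputs realizes at most $2\sum_{k<d}\binom{M-1}{k}$ labelings of the patterns (Cover, 1965). Its own data is uniform and independent of its inputs, which gives the first claim.

For the second claim, consider the $n$ sets formed by a neuron together with its inputs. Each meets at most $(d+1)^2$ of these sets, so at least $n/(d+1)^2$ of them are pairwise disjoint. On each of those, independently and with probability at least $2^{-d-1}$, the patterns $\xi^1,\xi^2$ agree on the inputs and differ at the neuron. No weights can then fix both patterns. This happens somewhere w.h.p., since $n2^{-d-1}/(d+1)^2\to\infty$.

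## B Proof of Theorem 1

### B.1 Notation and a Sensitivity Lemma

Let $k=\lceil2/\rho\rceil$ and $\delta=1/k\in[\rho/3,\rho/2]$. The *noise* $e$ is a vector of independent signs, each equal to $-1$ with probability $\delta$. For $f:\{\pm1\}^d\to\{\pm1\}$, put
$$q_f(x)=\mathbb P_e\big(f(x\odot e)\ne f(x)\big).$$
A *threshold function* is a function $\operatorname{sign}\langle w,\cdot\rangle$ where $\langle w,\cdot\rangle$ does not vanish on the cube. Such functions are odd, and there are at most $2^{d^2}$ of them.

We use Bobkov's inequality for indicators of sets of measure $1/2$. In that case it states that every $\phi:\{\pm1\}^k\to\{\pm1\}$ with mean zero satisfies
$$\mathbb E_s\sqrt{\operatorname{sens}_\phi(s)}\ge\sqrt{2/\pi}.\tag{2}$$
Here $s$ is uniform, and $\operatorname{sens}_\phi(s)$ counts the coordinates whose flip changes $\phi(s)$.

**Lemma 1.** *If $f$ is odd and $x$ is uniform, then $\mathbb E\sqrt{q_f(x)}\ge\sqrt{2\delta/\pi}$.*

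*Proof.* Assign each coordinate $j$ to an independent uniform block $\beta(j)\in[k]$. Let $\phi_{x,\beta}(s)=f\big((x_js_{\beta(j)})_j\big)$. Flipping one given block has the law of the noise, so
$$q_f(x)=\delta\,\mathbb E_\beta\operatorname{sens}_{\phi_{x,\beta}}(\mathbf 1).$$
Jensen's inequality gives $\sqrt{q_f(x)}\ge\sqrt\delta\,\mathbb E_\beta\sqrt{\operatorname{sens}_{\phi_{x,\beta}}(\mathbf 1)}$. After averaging over $x$, the point $\mathbf 1$ can be replaced by a uniform $s$. Each $\phi_{x,\beta}$ is odd, so (2) applies. ∎

### B.2 Proof of the Theorem

By discarding patterns, we may take $M=\lceil(1-\sqrt\rho/1000)d\log_2n\rceil$.

**Step 1: Reduction to one neuron.** Call $i$ *feasible* if there are a set $J\not\ni i$ of size $d$ and a threshold function $f$ such that
$$f(\xi_J^\mu)=\xi_i^\mu\ \text{ for all }\mu,\qquad\frac1M\sum_\mu q_f(\xi_J^\mu)\le0.501\,\delta.\tag{3}$$
Suppose $W$ is $\rho$-correcting. The noise flips more than $\rho n$ entries with probability $o(1)$, so
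$$\mathbb E_e|\mathrm{Err}_\mu(\xi^\mu\odot e)|\le(\delta/2+o(1))n .$$
By Markov's inequality, at least $n/2000$ neurons have error probability at most $0.501\delta$ on average over $\mu$. Perturbing their weights slightly to remove ties shows that they are feasible. By Markov's inequality again, it suffices to prove that a given neuron $i$ is feasible with probability $o(1)$.

**Step 2: Discretizing the noise.** Hoeffding's inequality and a union bound over $(f,x)$ give fixed sign vectors $e_1,\dots,e_R$, with $R=O(d^2/\delta^2)$, such that
$$\hat q_f(x)=\frac1R\#\{l\ge1:f(x\odot e_l)\neq f(x)\}$$
is within $10^{-5}\delta$ of $q_f(x)$ for all threshold functions $f$ and all $x$. Lemma 1 then gives $\mathbb E\sqrt{\hat q_f(x)}\ge0.794\sqrt\delta$. Since $e^{-u/10}\le1-0.095u$ on $[0,1]$,
$$\mathbb E\exp\Big(-\tfrac1{10}\sqrt{\hat q_f(x)}\Big)\le\exp\big(-0.0754\sqrt\delta\big).\tag{4}$$
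On the other hand, (3) and Jensen's inequality imply
$$\sum_\mu\sqrt{\hat q_f(\xi_J^\mu)}\le0.708\sqrt\delta\,M.\tag{5}$$

**Step 3: Compression.** Suppose (3) holds, and set $e_0=\mathbf 1$. Let $w'$ have minimum norm subject to $f(x)\langle w',x\rangle\ge1$ at all points $x=\xi_J^\mu\odot e_l$ with $0\le l\le R$. By the KKT conditions and Carathéodory's theorem for cones, $w'$ is also the minimum-norm solution of at most $d$ of these constraints.

Perturb $w'$ by a fixed rule to get a threshold function $f'$ that agrees with $\operatorname{sign}\langle w',\cdot\rangle$ wherever the latter is nonzero. Then $f'=f$ at all the points above. Hence $f'$ fits all the labels and satisfies (5).

The function $f'$ is determined by a *description*, together with the patterns that the description names. A description consists of $J$ and $d$ triples $(\mu,l,\text{sign})$. Their number is at most
$$n^d\big(2M(R+1)\big)^d=\exp\big((1+o(1))d\ln n\big).$$

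**Step 4: Union bound.** Fix a description and condition on the patterns that it names. This fixes $f'$, if it exists. At least $M-d$ other patterns remain independent and uniform. By (4) and the exponential Markov inequality, the probability that $f'$ fits them and satisfies (5) is at most
$$e^{0.0708\sqrt\delta M}\Big(\tfrac12e^{-0.0754\sqrt\delta}\Big)^{M-d}\le\exp\big(d-M(\ln2+0.004\sqrt\delta)\big).$$
Since $\delta\ge\rho/3$, we have $M(\ln2+0.004\sqrt\delta)\ge(1+\sqrt\rho/1000)\,d\ln n$. The sum over all descriptions therefore tends to zero. ∎

## C Proof of Theorem 2

### C.1 Notation and Overview

The *reference process* draws a label $Y\sim p$, and then signs $v_1,\dots,v_m$, where $v_t$ has conditional mean $b_t:=b_t^Y(S_{t-1})$. By (1), it gives $(y,v_1,\dots,v_t)$ probability $2^{-t}h_t^y(S_t)$.

The proof has four parts.

1. Lemma 2 chooses weights that spread the information in a label evenly over the $m$ steps.
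2. Lemma 3 shows that no row is abandoned, and embeds the learned rows in a list of independent uniform rows.
3. Lemma 4 shows that such a list mixes.
4. Section C.3 chooses two channels that force $\tau_\kappa(W)=0$.

### C.2 Lemmas

Write $I_0(g)=\sum_y(\mathbb E g_y'(G))^2/\mathbb E g_y(G)$, with the convention $0/0=0$.

**Lemma 2 (Weights).** *Fix a channel $g$ and $\gamma>0$. For all large $m$ there are positive weights $w_t\in\frac1m\mathbb Z$, with $\sum_tw_t^2\to1$ as $m\to\infty$, such that for every $t$ the reference process satisfies*
$$w_t^2\le\frac{2H(g)+\gamma}{m\,(I_0(g)+\gamma/4)},\qquad\mathbb E b_t^2\le\frac{2H(g)+\gamma}m,\qquad\mathbb E b_t^4=O_{g,\gamma}(m^{-2}).$$

*Proof.* Let $\Lambda$ be a Lipschitz constant for all the $g_y^{1/4}$. By Minkowski's inequality, it is also one for $(h_t^y)^{1/4}$. Since $h_t^y(x\pm w_t)\le2h_{t-1}^y(x)$, we obtain
$$|b_t^y(x)|\le7\Lambda w_t\,h_{t-1}^y(x)^{-1/4}.\tag{6}$$
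It follows that $\mathbb E b_t^4\le|\mathcal Y|(7\Lambda w_t)^4$.

Let $B$ be a standard Brownian motion. For $u\in[0,1]$, define
$$h^y(u,x)=\mathbb E g_y(x+B_1-B_u),\qquad I(u)=\sum_y\mathbb E\,\frac{(\partial_xh^y)^2}{h^y}(u,B_u).$$
The integrand is continuous and at most $16\Lambda^2\sqrt{h^y}$, so $I$ is continuous. Cauchy–Schwarz gives $I(u)\ge I_0(g)$.

The process $h^y(u,B_u)$ is a martingale. Applying Itô's formula to $(h^y+a)\ln(h^y+a)$ and letting $a\downarrow0$ gives
$$\frac12\int_0^1I(u)\,du=H(g)+\sum_y\mathbb E\big[g_y(G)\ln g_y(G)\big]\le H(g).$$

Choose a step function $\bar I\ge I+\gamma/4$ with $\Gamma:=\int_0^1\bar I\le2H(g)+\gamma/2$. Define $u_t$ by $\int_0^{u_t}\bar I=t\Gamma/m$, and let $w_t$ be $\sqrt{u_t-u_{t-1}}$ rounded up to a multiple of $1/m$. The increments $u_t-u_{t-1}$ are of order $1/m$, so
$$w_t^2=(u_t-u_{t-1})\big(1+O(m^{-1/2})\big).$$
This proves every claim except the bound on $\mathbb E b_t^2$.

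For that bound, put $D_t^y(x)=\big(h_t^y(x+w_t)-h_t^y(x-w_t)\big)/(2w_t)$. Then
$$\mathbb E b_t^2=w_t^2\sum_y\mathbb E_{\rm unif}\,\frac{(D_t^y)^2}{h_{t-1}^y}(S_{t-1}),$$
where the last expectation is over uniform signs.

The functions $g_y$ and $g_y'$ are bounded and Lipschitz, and $\max_tw_t\to0$. By the central limit theorem, $h_{t-1}^y(x)-h^y(u_t,x)$ and $D_t^y(x)-\partial_xh^y(u_t,x)$ tend to zero uniformly in $t$ and $x$. By (6), the displayed ratio is at most $49\Lambda^2\sqrt{h_{t-1}^y}$, so small denominators contribute negligibly. The ratio is therefore uniformly within $o(1)$ of the integrand defining $I(u_t)$.

Applying the central limit theorem to $S_{t-1}$ now gives $\mathbb E b_t^2=w_t^2(I(u_t)+o(1))$, uniformly in $t$. Hence
$$m\,\mathbb E b_t^2=m\int_{u_{t-1}}^{u_t}I+o(1)\le\Gamma+o(1).\qquad∎$$

**Lemma 3 (Completion and coupling).** *Fix a channel $g$ and $\gamma\in(0,1/10]$. There is an $m_0$ with the following property. Suppose that $m_0\le m\le d\le n^{1/m_0}$, $n/3\le|V|\le2n/3$, and*
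$$(1+4\gamma)|V|\le dN,\qquad M\big(H(g)+\gamma\big)\le(1-4\gamma)\,m\ln n.\tag{7}$$
*Run Algorithm 1 with the weights of Lemma 2. It can be coupled with a list of $n'=\lfloor(1+2\gamma)|V|\rfloor\le n$ independent uniform rows so that, w.h.p., no row is abandoned and the learned rows occupy distinct positions of the list.*

*Proof.* We take $m_0\ge2/\gamma^2$ sufficiently large.

**Step 1: Coupling.** Take an infinite list of independent uniform rows, independent of the data in the pools. Given that data and the runs of earlier receivers, let $\nu(\omega)$ be the probability that the next receiver completes the row $\omega$. By Proposition 2, there is a probability measure $\nu'$ with
$$\nu\le\nu'\le(1-\gamma)^{-1}(2N)^{-m}.$$
Read unused entries $\omega$ of the list until one is accepted, accepting each with probability $(1-\gamma)(2N)^m\nu'(\omega)$. Declare the accepted row completed with probability $\nu(\omega)/\nu'(\omega)$, and declare the row abandoned otherwise. Then draw the labels and the trajectory from their conditional law given this outcome.

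This reproduces the law of the algorithm. Each entry that is read is accepted with conditional probability exactly $1-\gamma$. Since $(1-\gamma)^{-1}<1+2\gamma$, w.h.p. at most $n'$ entries are read.

**Step 2: Few neurons reach the budget.** Let $F$ be the set of neurons used at least $d$ times in the first $n'$ entries. This set is independent of the data in the pools. On the event of Step 1, it contains every neuron that the algorithm ever excludes.

The number of uses of a neuron is binomial with mean $n'/N\le d/(1+\gamma)$. The neuron thus lies in $F$ with probability at most $e^{-\gamma^2d/4}\le\gamma/(8m)$. Changing one entry changes $|F\cap U_t|$ by at most one, and $N\ge n/(3d)$. By McDiarmid's inequality,
$$|F\cap U_t|\le\frac{\gamma N}{4m}\quad\text{for all }t,\tag{8}$$
except with probability at most $m\exp\big(-\gamma^2n/(288d^4)\big)=o(1)$.

**Step 3: All scores encountered are moderate.** Let $\psi(b)=\gamma(1+\gamma)b^2/2+b^4$. Call a score $r(v)=\prod_\mu(1+b_\mu v_\mu)$ *moderate* if
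$$\sum_\mu\psi(b_\mu)\le\gamma(1-2\gamma)\ln n .$$
Put $\lambda=3/\gamma^2$. Since $\psi(b)\le2b^2\le2$, Lemma 2 gives, for large $m$,
$$\mathbb E e^{\lambda\psi(b_t)}\le1+\lambda\,\mathbb E\psi(b_t)+O_{g,\gamma}(m^{-2})\le\exp\Big(\frac{\lambda\gamma(1+\gamma)(H(g)+\gamma)}m\Big).$$
Consider $M$ independent copies of the reference process. By (7) and the exponential Markov inequality, their score at step $t$ fails to be moderate with probability at most $n^{-\lambda\gamma^2}=n^{-3}$.

We transfer this bound to the algorithm. Fix a receiver, a label vector $y$, and $t-1$ choices $(j,\sigma)$ with aggregate $x$. As in Proposition 2, the probability of these labels and choices, given the data in the pools, is at most
$$(1-\gamma)^{-1}(2N)^{-(t-1)}\prod_\mu h_{t-1}^{y_\mu}(x_\mu).$$
For fixed choices, the vectors $\sigma z_j$ are independent and uniform, because the pools are disjoint. Sum over the choices and average over the data. The law of $(y,x)$, on the event that step $t$ is reached, is then at most $(1-\gamma)^{-1}$ times its reference law. A union bound over receivers and steps shows that w.h.p. every score encountered is moderate.

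**Step 4: Moderate scores pass the test.** In the binomial series of $(1+b)^{1+\gamma}$, the coefficients of $b^2,b^4,\dots$ are nonnegative and sum to $2^\gamma-1\le1$. Therefore
$$\tfrac12\big((1+b)^{1+\gamma}+(1-b)^{1+\gamma}\big)\le1+\psi(b).$$
For uniform $v$, a moderate score thus has $\mathbb E r(v)=1$ and $\mathbb E r(v)^{1+\gamma}\le n^{\gamma(1-2\gamma)}$. With $K=n^{1-\gamma}$,
$$\mathbb E\min(r(v),K)\ge1-K^{-\gamma}\,\mathbb E r(v)^{1+\gamma}\ge1-n^{-\gamma^2}\ge1-\frac\gamma{4m}.$$

Condition on a set $F$ satisfying (8), and fix $t$ and a moderate score $r$. The variables
$$X_j=\tfrac12\sum_{\sigma=\pm1}\min\big(r(\sigma z_j),K\big),\qquad j\in U_t\setminus F,$$
are independent and lie in $[0,K]$. Their sum has mean at least $(1-\gamma/(4m))^2N$. By the multiplicative Chernoff bound,
$$\mathbb P\Big(\sum_jX_j<(1-\gamma/m)N\Big)\le\exp\Big(-\frac{\gamma^2N}{64m^2K}\Big)\le\exp\Big(-\frac{\gamma^2n^\gamma}{192d^3}\Big).$$

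All possible scores belong to a deterministic family of size at most $m(|\mathcal Y|2^m)^M=\exp\big(O_{g,\gamma}(d^2\ln n)\big)$. Since $d^5\ln n=o(n^\gamma)$, w.h.p. every moderate score in this family passes the test using only neurons outside $F$. Together with Steps 1–3, this shows that no row is abandoned. ∎

**Lemma 4 (Uniform rows mix).** *Let $\rho\le1/(8e)$ and $\kappa=800\sqrt{\rho\ln(1/\rho)}$, and let $d$ be large enough in terms of $\rho$. Take at most $n$ independent uniform rows, with weights satisfying $w_t^2\le27/d$ and pools of size $N\ge n/(3d)$. Then w.h.p., for every $a\in\{0,\pm1\}^n$ with $s\le\rho n$ nonzero entries, at most $s/8$ rows $\omega$ satisfy $|\langle\omega,a\rangle|\ge\kappa/4$.*

*Proof.* Let $s\ge1$, and set
$$\delta=s/n,\qquad w_*=\sqrt{27/d},\qquad\lambda=\frac{88}\kappa\ln(1/\delta),\qquad\alpha=\frac{88w_*}\kappa .$$
The choices in different pools are independent, and $\cosh u-1\le u^2e^u/2$ for $u\ge0$. Hence
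$$\ln\mathbb E e^{\lambda\langle\omega,a\rangle}\le\frac sN\big(\cosh(\lambda w_*)-1\big)\le\frac{81}2\,\lambda^2\delta^{1-\alpha}.\tag{9}$$
For large $d$ we have $\alpha\le\min\{1/2,\ \ln2/\ln(1/\rho)\}$. The function $\delta^{1-\alpha}\ln(1/\delta)$ is then increasing on $(0,\rho]$, and at most $2\rho\ln(1/\rho)$ there. Since $81\cdot88^2<800^2$, the right side of (9) is at most $\ln(1/\delta)$. Consequently,
$$\mathbb P\big(|\langle\omega,a\rangle|\ge\kappa/4\big)\le2\delta^{21}\le\delta^{20}.$$

Let $k=\lfloor s/8\rfloor+1$. There are at most $(2e/\delta)^s\le\delta^{-16k}$ choices of $a$, and at most $(8e/\delta)^k\le\delta^{-2k}$ sets of $k$ rows. The failure probability for a given $s$ is therefore at most $\delta^{2k}\le(s/n)^{s/4}$. Each such term tends to zero and is at most $\rho^{s/4}$, so their sum tends to zero by dominated convergence. ∎

### C.3 Choice of Parameters and End of the Proof

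Set
$$\kappa=800\sqrt{\rho\ln(1/\rho)},\qquad\gamma=\kappa,\qquad\eta=7\kappa\ln(1/\kappa).$$
We take $\rho_0$ small enough that $\kappa\le\eta/7$ and $\eta\le1/10$. Let
$$\chi(x)=\frac{x_+^4}{x_+^4+(1-x)_+^4}.$$
This nondecreasing $C^2$ function vanishes exactly on $(-\infty,0]$. It satisfies $\chi(x)+\chi(1-x)=1$, and its fourth root is Lipschitz. The two families below are therefore channels.

**First channel.** For $\sigma=\pm1$, let $\zeta_\sigma(x)=\chi\big((\sigma x+\kappa)/(2\kappa)\big)$ and
$$g^{(1)}_{\sigma,\rm strong}(x)=\zeta_\sigma(x)\,\chi(|x|/\kappa-5),\qquad g^{(1)}_{\sigma,\rm weak}(x)=\zeta_\sigma(x)\,\chi(6-|x|/\kappa).$$
A strong label forces $\sigma x>5\kappa$, and a weak label forces $\sigma x>-\kappa$.

Under a Gaussian input, weak labels have total probability at most $\mathbb P(|G|<6\kappa)<5\kappa$. It follows that $H(g^{(1)})+\gamma\le\ln2+\eta$. The Gaussian density exceeds $1/3$ on $[-\kappa,\kappa]$, so Cauchy–Schwarz gives
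$$I_0(g^{(1)})\ge\frac{(\mathbb E\zeta_+'(G))^2}{\mathbb E\zeta_+(G)}\ge\frac29 .$$

**Second channel.** For a scale $\theta>0$, let
$$g^{(2)}_\sigma(x)=\chi\Big(\frac{\sigma\theta x}{2\kappa}-1\Big)\quad(\sigma=\pm1),\qquad g^{(2)}_0(x)=\chi\Big(2-\frac{\theta|x|}{2\kappa}\Big).$$
The label $\sigma$ forces $\sigma\theta x>2\kappa$, and the label $0$ forces $|\theta x|<4\kappa$.

The Gaussian probability of a nonzero label is continuous in $\theta$ and tends to zero with $\theta$. At $\theta=\kappa$ it is a positive absolute constant. For small $\rho_0$, we can thus choose $\theta\le\kappa$ to make it equal to $6\kappa$. Then $H(g^{(2)})+\gamma\le\eta$.

**Pools and weights.** Let $m_1=\lfloor(1-3\eta)d\rfloor$ and $m_2=\lceil2\eta d\rceil$. Split the neurons into two halves whose sizes differ by at most one. In each half, form $m_1+m_2$ disjoint pools of size
$$N=\Big\lfloor\frac{\lfloor n/2\rfloor}{m_1+m_2}\Big\rfloor .$$
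Assign $m_1$ of them to the first channel and $m_2$ to the second, with the weights of Lemma 2.

For large $d$ we have $m_1\ge d/2$ and $m_2\ge\kappa d$. Also, $2H(g)+\gamma\le3$ for both channels. Lemma 2 then gives $w_t^2\le27/d$ for the first channel and $(\theta w_t)^2\le12/d$ for the second.

**Labels.** Under the laws $p$ defined by these weights, let $\pi_1$ be the probability of a weak label and $\pi_2$ that of a nonzero second label. By the central limit theorem, $\pi_1\le\pi_2$ for large $d$.

Draw independent uniform variables $u_{i\mu}\in[0,1]$, and assign labels as follows.

- The first label of $(i,\mu)$ has sign $\xi_i^\mu$, and is weak if and only if $u_{i\mu}\le\pi_1$.
- The second label is $\xi_i^\mu$ if $u_{i\mu}\le\pi_2$, and $0$ otherwise.

Both channels are symmetric under $x\mapsto-x$, $\sigma\mapsto-\sigma$. So within each run the labels are independent with the required law, and they are independent of the data in the other half.

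**The network.** Run Algorithm 1 four times, once for each channel and each half of receivers. Let $A^{(1)}$ and $A^{(2)}$ collect the rows of the two channels, and return
$$W=A^{(1)}+\theta A^{(2)}.$$
The diagonal is zero, and the in-degree is at most $m_1+m_2\le d$. Each neuron belongs to at most one pool, so the out-degree is at most $d$.

Suppose that $M\le(1-6\eta)d\log_2n$. For large $d$,
$$M(\ln2+\eta)\le(1-4\gamma)m_1\ln n,\qquad M\eta\le(1-4\gamma)m_2\ln n .$$
Moreover, $m_1+m_2\le(1-\eta)d+1$ and $\eta\ge7\gamma$, so $(1+4\gamma)\lceil n/2\rceil\le dN$ for large $d$ and $n$. Thus (7) holds for all four runs.

We apply Lemmas 3 and 4 to each run separately, multiplying the rows of the second channel by $\theta$, and take a union bound. No independence between runs is needed. W.h.p., all rows are completed and each run satisfies the conclusion of Lemma 4.

**Zero heterogeneity.** Fix $(i,\mu)$ and apply Proposition 2. If the second label is nonzero, then
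$$\xi_i^\mu(W\xi^\mu)_i>-\kappa+2\kappa=\kappa .$$
If it is zero, the first label is strong because $\pi_1\le\pi_2$, and
$$\xi_i^\mu(W\xi^\mu)_i>5\kappa-4\kappa=\kappa .$$
Hence $\tau_\kappa(W)=0$.

**Mixing.** Let $a\in\{0,\pm1\}^n$ have $s\le\rho n$ nonzero entries. If $|(Wa)_i|\ge\kappa/2$, then $|(A^{(1)}a)_i|\ge\kappa/4$ or $|\theta(A^{(2)}a)_i|\ge\kappa/4$. Each of the four runs has at most $s/8$ such rows, so $W$ is $(\kappa,\rho)$-mixing. By Proposition 1, it is $\rho$-correcting.

Finally, $6\eta\le C\sqrt\rho\,\ln^{3/2}(1/\rho)$ for an absolute constant $C$. The scale $\theta$ and the step functions of Lemma 2 depend only on $\rho$. The functions $h_t^y$ are needed only at $O_\rho(d^{3/2})$ lattice points, and are tabulated by backward recursion in $O_\rho(d^{5/2})$ operations. Each neuron then evaluates $O(n)$ scores at cost $O(M)$ each. The total cost is $O_\rho(n^2M)$. ∎
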